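# Three Thresholds for Qualitative Decision Rules on Random Feasible Acts with Three Consequences

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how far the transitivity assumption in Fargier and Perny's theory of qualitative decision can be weakened. They showed that an ordinal decision rule which weakly orders all acts is lexicographic. We consider complete rules with $n$ states and three consequences, and require transitivity only on a random set of about $N$ feasible acts out of $3^n$. We find three thresholds, each with a matching counterexample. For $N\ll 3^{n/3}$, almost all feasible acts can be ranked arbitrarily. For $N\gg 3^{n/3}$, their ranking is close to a dictatorship, a reversed dictatorship or total indifference. A decisive state is forced at $N=\Theta(\sqrt n\,3^{n/2})$, and the lexicographic form at $N=\Theta((\ln n)^{1/3}3^{2n/3})$. In contrast, if only strict preference must be transitive, removing nine acts destroys the corresponding oligarchy theorem.

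## 1 INTRODUCTION

A decision maker (DM) who cannot put utility and uncertainty on a common scale may still compare two acts by asking in which states each does better. Fargier and Perny (1999) formalized this by the axiom of Qualitative Independence (QI). Together with some of Savage's postulates, QI has severe consequences. If strict preference is transitive, some event acts as an oligarchy (their Theorem 1). If preference is a weak order, it is lexicographic (their Theorem 2, a counterpart of Fishburn (1975)). The theory was developed by Dubois et al. (2002) and by Bouyssou and Pirlot (2008).

These theorems assume transitivity on all acts, most of which are never available. In their conclusion, Fargier and Perny consider assuming it only on the feasible acts. They argue that nothing is gained if the feasible set contains a full product over three states and three consequences. They do not treat feasible sets without such a product.

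The closest results in social choice are the single-profile versions of Arrow's theorem (Parks (1976); Pollak (1979); Feldman and Serrano (2008)), which assume that prescribed configurations of alternatives are present. The usual assumption is that every profile of orders occurs on some triple. With three consequences, this means that every act is feasible, because a profile of strict orders determines its triple. Fishburn and Kelly (1997) and Dasgupta (1999) count the profiles needed for Arrow's theorem on a fixed set of alternatives. Kalai (2002), Mossel (2012) and Keller (2012) bound the probability that a given rule is intransitive on a random profile. In our problem the rule may be chosen after the feasible acts are known, among doubly exponentially many rules.

The aim of this paper is to find how many randomly drawn acts are needed. We take three consequences, the least number allowed by Fargier and Perny's theorems, and complete rules that are transitive on the feasible set.

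| Conclusion | Order of the number of feasible acts needed |
|---|---|
| Approximate dictatorship, reversed dictatorship or indifference | $3^{n/3}$ |
| A decisive state | $\sqrt n\;3^{n/2}$ |
| A lexicographic rule | $(\ln n)^{1/3}\,3^{2n/3}$ |

The first line has an algebraic analogue. Conlon and Gowers (2017) showed that Freiman homomorphisms on a random subset of a finite abelian group $G$ are affine once the subset has about $(|G|\ln|G|)^{1/3}$ elements. We borrow their plan of proving an approximate statement first and then correcting it. In our setting, however, the exact statements need exponentially more acts than the approximate one.

Section 2 presents the model and some examples. Section 3 introduces random feasible sets and the tools we use. Section 4 proves the three thresholds, and Section 5 discusses their scope.

## 2 THE MODEL AND SOME EXAMPLES

Let $S=\{1,\dots,n\}$ be the set of states, $X=\{-1,0,1\}$ the set of consequences and $X^S$ the set of acts. Put $V=3^n$. The *pattern* of a pair of acts is
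$$\sigma(f,g)=(\operatorname{sgn}(f_s-g_s))_{s\in S}.$$
We write $1_A$ for the indicator of an event $A$, and $1_s$ for $1_{\{s\}}$. These vectors serve both as acts and as patterns.

### 2.1 QUALITATIVE RULES

For a complete relation $\succsim$ on $X^S$, the relevant axioms of Fargier and Perny take the following form.

**Axiom A5.** The constant acts are ranked $1\succ0\succ-1$.

**Axiom QI.** There is an odd function $\varphi$ on patterns such that $\varphi(\sigma(f,g))$ is $1$, $0$ or $-1$ according as $f\succ g$, $f\sim g$ or $g\succ f$.

**Axiom S3.** For each event $A$, either $\varphi(1_A)=1$, or $\varphi$ vanishes on all patterns supported in $A$ (and $A$ is *null*).

**Definition 1** A *rule* is a complete relation on $X^S$ satisfying A5, QI and S3.

Every rule has $\varphi(1_s)\ge0$ and $\varphi(1_S)=1$. Conversely, any odd $\varphi$ that equals $1$ on all nonzero patterns $\sigma\ge0$ defines a rule.

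**Definition 2** An event $A$ is *decisive* if $\varphi(\sigma)=1$ whenever $\sigma=1$ on $A$. A state $s$ is *decisive* if $\{s\}$ is. It is a *vetoer* if $\varphi(\sigma)\ge0$ whenever $\sigma_s=1$. A decisive event made of vetoers is *predominant*.

**Definition 3** A rule is *lexicographic* if, for some list of distinct states $s_1,\dots,s_k$, the value $\varphi(\sigma)$ is the first nonzero $\sigma_{s_j}$, or $0$ if there is none. The *standard* rule uses the list $1,\dots,n$.

### 2.2 WHAT FEASIBLE ACTS CAN REVEAL

**Example 1** *With two equiprobable states and utility $u(x)=x$, expected utility gives $(1,0)\succ(-1,1)$ and $(1,-1)\prec(0,1)$. Both pairs have pattern $(1,-1)$, so QI fails. The failure can be observed only if two feasible pairs share a pattern.*

**Example 2** *With three equiprobable states, the majority rule $\varphi(\sigma)=\operatorname{sgn}(\sigma_1+\sigma_2+\sigma_3)$ cycles on $(1,0,-1)$, $(0,-1,1)$ and $(-1,1,0)$. Suppose that these states are consulted only when all other states tie. Then a cycle can be observed only if three feasible acts agree on all other states.*

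These examples account for the first and third thresholds. The next result explains why we require transitivity of $\succsim$ and not only of $\succ$.

**Proposition 1** *For $n\ge3$, there is a rule with no predominant event whose strict preference is transitive on a set containing all but nine acts.*

*Proof.* Let $f\succ g$ if $f$ dominates $g$ (that is, $f\ge g$ and $f\ne g$), or if $f_s>g_s$ for all $s\ne1$, or if $f_s>g_s$ for all $s\ne2$. This relation is asymmetric. Declaring the remaining pairs indifferent gives a rule. States 1 and 2 are not vetoers, and $\varphi(-1,-1,1,\dots,1)=0$. Hence no event is predominant.

Remove the nine acts that vanish outside $\{1,2\}$, and suppose that $f\succ g\succ h$. If one of the two comparisons is a dominance, then $(f,h)$ satisfies the same clause as the other. If neither is, then $f_s>g_s>h_s$ for all $s\ge3$, so $g$ is a removed act. ∎

For $n\ge4$, this feasible set contains a full product over $n-1$ non-null states. Such a product therefore does not force an oligarchy on the whole state space.

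## 3 A RANDOM FRAMEWORK

From now on, each act belongs to the feasible set $F$ independently with probability $p=N/V$, where $N\to\infty$. *With high probability* (whp) means with probability tending to 1 as $n\to\infty$. We always take $n$ large.

### 3.1 COUNTING PATTERNS

An act is *balanced* if it takes each value $n/3\pm n^{2/3}$ times. All but $o(V)$ acts are balanced. A *quartet* is a tuple $(f,g,f',g')$ with $\sigma(f,g)=\sigma(f',g')$.

**Lemma 1**

*i) Each pattern is realized by exactly $V$ pairs. If it has $k$ nonzero entries, at most $2^k$ of these pairs have a given first (or second) act.*

*ii) There are $V^3$ quartets. Prescribing one entry leaves $V^2$ of them. Prescribing two entries, one of them balanced, leaves at most $V^{4/3}$. Prescribing three leaves at most $V^{2/3}$.*

*iii) Given $g$, at most $5^n$ pairs $(f,g')$ satisfy $\sigma(f,g)=\sigma(f,g')$, and at most $V^{4/3}$ if $g$ is balanced. Given a pattern $\tau$, at most $5^n$ triples satisfy $\sigma(f,g)=\sigma(f,g')=\tau$.*

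*Proof.* All counts are products over the states. In one state, each sign is realized by three pairs. If one consequence is fixed, the numbers of partners giving the three signs are $(1,1,1)$ when it is $0$, and a permutation of $(2,1,0)$ otherwise. This proves i). It also proves ii) apart from the case of two entries, since $2<3^{2/3}$.

Two entries in the same pair leave $V$ quartets. For two entries in different pairs, each state contributes an inner product of two of the vectors above. This is at most 5, and it is 3 where the balanced act vanishes. The total is at most $75^{n/3}e^{o(n)}\le81^{n/3}=V^{4/3}$.

In the first count of iii), a state contributes 5 if $g_s=0$ and 4 otherwise. For balanced $g$ the total is $80^{n/3}e^{o(n)}\le V^{4/3}$. In the second count, a state contributes 3 if $\tau_s=0$ and 5 otherwise. ∎

### 3.2 KNOWN RESULTS

We use Chernoff's bounds for a binomial variable $B$, including $\Pr(B\ge t)\le2^{-t}$ for $t\ge6\mathbb EB$. We also use the following results.

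**Janson's inequalities** (Janson et al. (2000), Chapter 2). Let $Z$ count the members of a family of sets that are contained in a $p$-random set. Let $\mu=\mathbb EZ$, and let $\Delta=\sum p^{|A\cup B|}$, summed over ordered pairs of distinct intersecting members. Then
$$e^{-\mu/(1-p)}\le\Pr(Z=0)\le e^{-\mu+\Delta/2},\qquad \Pr(Z\le\mu/2)\le e^{-\mu^2/(8(\mu+\Delta))}.$$
The first two bounds and Chebyshev's inequality give the following consequence.

(J) Suppose that $L$ pairwise disjoint families each have mean $\mu$, with $\mu p\to0$ and $Le^{-\mu}\to\infty$. Suppose that $\Delta\to0$ uniformly for the union of any two of them. Then whp some family has no member contained in the random set.

**Fourier analysis** (O'Donnell (2014)). Let $\psi$ be a real function on $\{-1,1\}^R$, with the uniform measure. Bonami's inequality gives $\sum_J(2/3)^{|J|}\hat\psi(J)^2\le\|\psi\|_{5/3}^2$. The theorem of Friedgut, Kalai and Naor (2002) states that if $\psi$ takes values $\pm1$ and $\sum_{|J|=1}\hat\psi(J)^2\ge1-\delta$, then $\psi$ equals a coordinate or its negative outside a set of measure $O(\delta)$.

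**Containers** (Balogh et al. (2015), Theorem 2.2; see also Saxton and Thomason (2015)). For all $c,\zeta>0$ there is $C$ with the following property. Consider a 4-uniform hypergraph with $v$ vertices and $m\ge1$ edges, and let $0<\tau<1$. Suppose that, for $1\le\ell\le4$, any $\ell$ vertices lie in at most $c\tau^{\ell-1}m/v$ edges. Then each independent set $I$ has a subset $G$ with $|G|\le C\tau v$ and $I\subseteq G\cup D(G)$. Here $D(G)$ depends only on $G$ and spans fewer than $\zeta m$ edges.

**Matrix Bernstein inequality** (Tropp (2012), Theorem 1.6). Let $Z_i$ be independent centred $m\times m$ matrices with $\|Z_i\|\le\rho$. Let $\nu$ bound the norms of $\sum\mathbb EZ_iZ_i^\top$ and $\sum\mathbb EZ_i^\top Z_i$. Then
$$\Pr\Big(\big\|\textstyle\sum Z_i\big\|\ge t\Big)\le2m\exp\Big(-\frac{t^2/2}{\nu+\rho t/3}\Big).$$

## 4 TRANSITIVITY ON THE FEASIBLE ACTS

### 4.1 APPROXIMATE DICTATORSHIP

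We first treat rankings of all acts, possibly randomized, that nearly satisfy QI. The first step adapts Kalai's (2002) argument to allow indifference.

**Lemma 2** *Let $f$ be a uniform random act with a real random label $u$, which may depend on $f$. Let $(g,v)$ be an independent copy of $(f,u)$, and put $Y=\operatorname{sgn}(u-v)$ and $\sigma=\sigma(f,g)$. Suppose that $\Pr(Y\ne\varphi(\sigma))\le\delta$ for some odd $\varphi$ with values in $\{-1,0,1\}$. Then either $\Pr(Y\ne0)=O(\delta)$, or there are $s\in S$ and $\omega=\pm1$ with $\Pr(f_s>g_s,\ Y\ne\omega)=O(\delta)$. The constants are absolute.*

*Proof. Step 1: a fixed set of ties.* Let $R=\{s:f_s\ne g_s\}$. Let $h$ agree with $f$ outside $R$ and take the third consequence on $R$. Any two of $f,g,h$ are independent and uniform. Give $h$ a label $w$ drawn from its conditional law, and put
$$a=\varphi(\sigma(f,g)),\quad b=\varphi(\sigma(g,h)),\quad c=\varphi(\sigma(h,f)).$$
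Let $\delta_R$ be the probability, given $R$, that these are not the signs of $u-v$, $v-w$ and $w-u$. Then $\mathbb E\delta_R\le3\delta$. When they are these signs,
$$-(ab+bc+ca)=\mathbf 1[(a,b,c)\ne0].\tag{1}$$

Condition on $R$. The three patterns are uniform on $\{-1,1\}^R$, and any two have correlation $-1/3$ in each coordinate. Let $\varphi_R$ be the restriction of $\varphi$ to this cube. Put $q=\mathbb E\varphi_R^2$ and $W=\sum_{|J|=1}\hat\varphi_R(J)^2$. By (1) and oddness,
$$q+\Pr(a=0,b\ne0)-4\delta_R\le\sum_{|J|\text{ odd}}3^{1-|J|}\hat\varphi_R(J)^2\le W+\frac{q-W}9 .$$
The Fourier expansion of $\varphi_R^2$ gives $\mathbb Ea^2b^2\le q^2+q(1-q)/3$. Since $\Pr(a=0,b\neq0)=q-\mathbb Ea^2b^2$, we obtain
$$\tfrac89(q-W)+\tfrac23q(1-q)\le4\delta_R .$$
If $q\le1/2$, then $q=O(\delta_R)$. Otherwise $1-q$ and $1-W$ are $O(\delta_R)$. In that case, replace the zeros of $\varphi_R$ by 1. This leaves $W$ unchanged, so the Friedgut–Kalai–Naor theorem applies.

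We can therefore choose $\omega(R)\in\{-1,0,1\}$, and $s(R)\in R$ when $\omega(R)\ne0$, so that, after removing the conditioning,
$$\Pr\big(Y\ne\omega(R)\sigma_{s(R)}\big)=O(\delta).\tag{2}$$

*Step 2: the variance of the rank.* Put
$$t=\Pr(\omega(R)=0),\quad b_j=\Pr(\omega(R)\ne0,\ s(R)=j),\quad a_j=\mathbb E\big[\omega(R)\mathbf 1[s(R)=j]\big].$$
Thus $|a_j|\le b_j$ and $\sum b_j=1-t$. The set $R$ is independent of $(f,u)$, and $\mathbb E[\sigma_j\mid f,u,R]=f_j$ for $j\in R$. By (2), the variables
$$r=\mathbb E[Y\mid f,u],\qquad \pi=\Pr(Y=0\mid f,u)$$
are within $O(\delta)$ in $L^1$ of $\sum a_jf_j$ and $t$ respectively. All four are bounded by 1.

Identity (1), applied to three independent labels, gives $3\mathbb Er^2=1-\mathbb E\pi^2$. Since $\mathbb Ef_j^2=2/3$, it follows that
$$1-t^2-2\sum a_j^2=O(\delta).\tag{3}$$

*Step 3: consistency between sets of ties.* Number the states so that $b_1\ge\dots\ge b_n$, and put $b_{n+1}=0$. Let $t_j=1-b_1-\dots-b_j$ and $d_j=t_j-3^{-j}$. The set $R$ misses the first $j$ states with probability $3^{-j}$, so $d_j\ge0$. Using $t_0=1$, $t_n=t$ and $d_0=0$, we get
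$$1-t^2-2\sum b_j^2=\sum b_j(3t_j-t_{j-1})=\sum d_j(3b_j-b_{j+1})\ge2b_1(\tfrac23-b_1)\ge0.$$
With (3), this shows that $b_1(\frac23-b_1)$ and $b_1^2-a_1^2$ are both $O(\delta)$.

If $b_1\le1/3$, then $b_1=O(\delta)$. Now (3) gives $1-t\le2b_1+O(\delta)=O(\delta)$, and (2) gives the first alternative.

Otherwise $|a_1|\ge\frac23-O(\delta)$. Let $\omega=\pm1$ satisfy $\omega a_1=|a_1|$. The event $\{\omega(R)=\omega,\ s(R)=1\}$ has probability at least $|a_1|$. It is contained in the event $\{1\in R\}$, which has probability $2/3$. So (2) gives the second alternative. ∎

We can now locate the point at which QI begins to constrain most feasible acts.

**Theorem 1**

*i) If $N=o(3^{n/3})$, then whp there is $F^*\subseteq F$ with $|F\setminus F^*|=o(N)$ such that every weak order on $F^*$ is the restriction of a rule transitive on $F$.*

*ii) If $N/3^{n/3}\to\infty$, then for each fixed $\varepsilon>0$ the following holds whp. For every rule transitive on $F$, there are $s\in S$ and $\omega\in\{-1,0,1\}$ such that $\varphi(\sigma(f,g))=\omega$ for all but at most $\varepsilon|F|^2$ feasible pairs with $f_s>g_s$.*

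*Proof of i).* Call a feasible act *constrained* if one of the following holds:

- it is unbalanced;
- it dominates, or is dominated by, another feasible act;
- it occurs in a feasible quartet $(g,h,g',h')$ with $g\ne h$ and $(g,h)\ne(g',h')$.

Fix a balanced act $f$ and condition on $f\in F$. Recall that $p=o(V^{-2/3})=o(9^{-n/3})$. At most $6^{n/3}e^{o(n)}$ acts are comparable with $f$ by dominance, so whp no other one is feasible.

A quartet of the stated kind has at least three distinct acts. The expected number containing $f$ and having four distinct acts is $O(p^3V^2)=o(1)$.

There are $O(V^{4/3})$ such quartets containing $f$ and having three distinct acts. If $f$ is the repeated act, this follows from Lemma 1 ii). If another act is repeated in the same position of both pairs, it follows from Lemma 1 iii). The remaining case is $\sigma(f,g)=\sigma(g,h)$, up to symmetry, and this has at most two solutions per state. The expected number of these quartets that are feasible is $O(p^2V^{4/3})=o(1)$.

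By Markov's inequality, whp only $o(N)$ acts are constrained. Let $F^*$ consist of the other feasible acts. Given a weak order on $F^*$, place the constrained acts below $F^*$ and rank them by the standard rule. Define $\varphi$ from this weak order on the patterns of feasible pairs, and by the standard rule on all other patterns.

A nonzero pattern that is realized twice, or that is nonnegative, is realized only by constrained acts. So $\varphi$ is well defined, odd, and equal to 1 on nonzero nonnegative patterns.

*Proof of ii).* Fix a small $\eta>0$ and put $k=\lceil4/\eta\rceil+2$. The constants in $O(\eta)$ below are absolute.

*Step 1: colours.* Any weak order on $F$ can be cut into at most $2/\eta+1$ consecutive blocks of indifference classes, each of which is a single class or has at most $2\eta|F|$ acts. To do this, isolate the classes of size at least $\eta|F|$ and group the others greedily. Give the blocks increasing colours in $\{1,\dots,k\}$, using even colours for the isolated classes and odd colours for the rest.

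Define a hypergraph whose vertices are the pairs $(f,a)$ of a balanced act and a colour. Its edges are the sets $\{(f,a),(g,b),(f',a'),(g',b')\}$ such that $(f,g,f',g')$ is a quartet of distinct acts, $a>b$, and either $a'<b'$ or $a'=b'$ is even. By QI, the coloured balanced acts of $F$ form an independent set.

By Lemma 1 ii), almost all quartets consist of distinct balanced acts. So the number of edges is of order $V^3$, and at most $k^4V^3$. The same lemma verifies the container hypothesis with $\tau=V^{-2/3}$ and $c$ depending only on $k$. Take $\zeta=\eta/k^4$. Our independent set then has a subset $G$ of size $O_\eta(V^{1/3})=o(N)$, with container $D(G)$. For every act $f\in X^S$, put
$$L(f)=\{a:(f,a)\in D(G)\}.$$

*Step 2: equidistribution.* Fix $G$, condition on its acts being feasible, and put $\xi=\eta2^{-k}$. Consider the $3n2^k$ sets $\{f:L(f)=\Lambda,\ f_s=x\}$. In each, the number of feasible acts differs from $p$ times the size of the set by more than $\xi N+|G|$ with probability at most $2e^{-\xi^2N/3}$. Moreover,
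$$\sum_Gp^{|G|}\le\sum_{j\le o(N)}\frac{(kN)^j}{j!}=e^{o(N)}.$$
So whp no such deviation occurs for any $G$ whose acts are feasible. Also whp only $o(N)$ feasible acts are unbalanced. Fix such an $F$, and fix a rule transitive on it.

Let $\tilde f$ be uniform on $F$, with colour $\tilde c$, and let $f$ be uniform on $X^S$. Give $f$ a random colour $c$, drawn from the law of $\tilde c$ conditioned on $L(\tilde f)=L(f)$. If no feasible act has this list, use a fixed colour. In total variation, for every $s$,
$$(L(f),f_s)\approx(L(\tilde f),\tilde f_s),\qquad(L(f),c)\approx(L(\tilde f),\tilde c),\tag{4}$$
with errors $O(\eta)$. In particular $\Pr(c\notin L(f))=O(\eta)$, and every odd colour has probability $O(\eta)$.

*Step 3: the labelled acts nearly satisfy QI.* Let the label $u$ equal $c$ if $c$ is even, and be uniform on $[c,c+\frac12]$ if $c$ is odd. Draw a uniform quartet, and label its entries independently given the acts. Let $Y$ and $Y'$ be the signs of the label differences in its two pairs.

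Outside an event of probability $O(\eta)$, the acts are distinct, their colours belong to their lists, and neither pair has equal odd colours. In that case $Y\ne Y'$ implies that the four coloured acts form an edge inside $D(G)$. This has probability at most $24\zeta k^4$. Hence $\Pr(Y\ne Y')=O(\eta)$.

Given the common pattern, $Y$ and $Y'$ are independent and identically distributed. So $Y$ differs from its most likely value given the pattern with probability $O(\eta)$. This value can be chosen as an odd function of the pattern, at a cost of $1/V$ for the zero pattern. Lemma 2 therefore applies with $\delta=O(\eta)$.

*Step 4: return to $F$.* In the first alternative of Lemma 2, two independent colours are equal and even with probability $1-O(\eta)$. By (4) the same holds on $F$, and we take $\omega=0$.

In the second alternative, suppose that $\omega=1$. The case $\omega=-1$ follows by reversing the order of the colours. For an independent copy $(g,c')$ of $(f,c)$, we have $\Pr(f_s>g_s,\ c\le c')\le\kappa$, where $0<\kappa=O(\eta)$.

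For $j\in\{-1,0\}$, let $\theta_j$ be the largest colour with $\Pr(f_s\le j,\ c\ge\theta_j)\ge\sqrt\kappa$. Maximality gives $\Pr(f_s\le j,\ c>\theta_j)<\sqrt\kappa$. Independence of the two copies gives $\Pr(f_s>j,\ c\le\theta_j)\le\sqrt\kappa$. So the nondecreasing function
$$\gamma(c)=-1+\mathbf 1[c>\theta_{-1}]+\mathbf 1[c>\theta_0]$$
satisfies $\Pr(f_s\ne\gamma(c))\le4\sqrt\kappa$.

Let $z(\Lambda)$ be the most likely value of $f_s$ given $L(f)=\Lambda$. Since $c$ is independent of $f$ given $L(f)$,
$$\Pr\big(f_s\ne z(L(f))\big)\le4\sqrt\kappa,\qquad\Pr\big(\gamma(c)\ne z(L(f))\big)\le8\sqrt\kappa .$$
Both bounds transfer to $F$ by (4), so $\Pr(\tilde f_s\ne\gamma(\tilde c))=O(\sqrt\eta)$. Among feasible acts outside this exceptional set, a better consequence in state $s$ implies a higher colour, and hence strict preference. Taking $\eta$ small enough completes the proof. ∎

Thus, below the cube root of the number of acts, a qualitative DM can imitate expected utility on almost all feasible acts. Above it, only approximate versions of the three cases of Wilson (1972) survive. This happens even when the feasible pairs realize an exponentially small fraction of the patterns.

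### 4.2 A DECISIVE STATE

To remove the exceptional pairs in Theorem 1, we need an expansion property. Put $d=n-1$, $M=p3^d$ and $K=pM$.

**Lemma 3** *Fix $0<\eta<1$, and let $p=C\sqrt n\,3^{-n/2}$ with $C$ a sufficiently large constant. Let $F'$ and $F''$ be independent $p$-random subsets of $X^d$. With probability $1-o(1/n)$:*

*i) every pattern is realized by at least $K/2$ pairs of $F'\times F''$;*

*ii) every set $\mathcal B$ of patterns, of size $\beta3^d$, satisfies*
$$\sum_{f\in F'}\big|\{h\in F'':\sigma(f,h)\in\mathcal B\}\big|^2\le(2\beta^{6/5}+3\eta\beta)M^3 .$$

*Proof.* Note that $K=C^2n/3$ and $M=3^{d/2+o(d)}$.

For i), the number of pairs realizing a given pattern has mean $K$. Lemma 1 iii) gives $\Delta\le2p^35^d=o(K)$, since $5/3<\sqrt3$. By Janson's inequality, the total failure probability is at most $3^de^{-K/16}$.

For ii), let $P_h$ be the matrix with entries $P_h(f,\tau)=\mathbf 1[\sigma(f,h)=\tau]$. Put
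$$T=3^{-d}\sum_{h\in X^d}P_h,\qquad A=\sum_{h\in F''}P_h .$$
The matrix $T$ is doubly stochastic, and $\mathbb EA=MT$. Write $\psi$ for the indicator vector of $\mathcal B$. We must bound $\sum_{f\in F'}(A\psi)(f)^2$.

*Step 1: the matrix $T$.* Take independent uniform acts $f,h$, and condition on the support $R$ of $\sigma=\sigma(f,h)$. The act $f$ remains uniform. For $J\subseteq R$ we have $\mathbb E[\prod_{J}\sigma_s\mid f,R]=\prod_Jf_s$. These functions are orthogonal, with squared norms $(2/3)^{|J|}$.

By Bonami's inequality, $\mathbb E[\psi(\sigma)\mid f,R]$ has $L^2$ norm at most $\beta_R^{3/5}$, where $\beta_R=\Pr(\sigma\in\mathcal B\mid R)$. Average over $R$, using the triangle inequality and concavity. In Euclidean norm, this gives
$$\|T\psi\|^2\le3^d\beta^{6/5}.\tag{5}$$

*Step 2: sampling $F''$.* Each $P_h^\top P_h$ is diagonal. By Lemma 1, $\|P_h\|\le2^{d/2}$ and $\sum_hP_h^\top P_h=3^dI$. The symmetric matrix $\sum_hP_hP_h^\top$ has row sums at most $5^d$. We apply Bernstein's inequality with $\nu=p5^d=M(5/3)^d$. Since $M/(5/3)^d$ grows exponentially, with probability $1-o(1/n)$,
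$$\|A-MT\|\le\eta M.\tag{6}$$

We also need to bound the rows $A_f$. The entry $A(f,\tau)$ is binomial with mean $\mu=MT(f,\tau)$.

- If $\mu\le1.01^{-d}$, the entry exceeds 300 with probability at most $\mu^{300}\le16^{-d}$.
- Otherwise $6\mu+4d\le10d\,1.01^d\mu$, and the entry exceeds $6\mu+4d$ with probability at most $16^{-d}$.

There are $9^d$ entries. Each row of $A$ sums to $|F''|$, and $\sum_\tau T(f,\tau)^2\le(5/9)^d$. So with probability $1-o(1/n)$, every row satisfies
$$\|A_f\|^2\le300|F''|+100d^2\,1.01^{2d}(5/9)^dM^2\le400M.\tag{7}$$
The last step uses $1.01^2\cdot\frac59\cdot\sqrt3<1$.

*Step 3: sampling $F'$.* Fix $F''$ satisfying (6) and (7). Then $\|A\|\le2M$. Apply Bernstein's inequality to the matrices $(\mathbf 1[f\in F']-p)A_f^\top A_f$, with $\rho=400M$ and $\nu=4p\rho M^2$. We obtain
$$\Big\|\sum_{f\in F'}A_f^\top A_f-pA^\top A\Big\|\le\eta pM^2,$$
except with probability at most $2\cdot3^de^{-\eta^2K/4000}$. This is $o(1/n)$ for large $C$. Then, for every $\mathcal B$, (5) and (6) give
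$$\sum_{f\in F'}(A\psi)(f)^2\le p\|A\psi\|^2+\eta pM^2\beta3^d\le(2\beta^{6/5}+2\eta^2\beta+\eta\beta)M^3.\qquad∎$$

**Theorem 2** *There is an absolute constant $C$ such that:*

*i) if $N\le\frac12\sqrt n\,3^{n/2}$, then whp some rule transitive on $F$ has no decisive state;*

*ii) if $N\ge C\sqrt n\,3^{n/2}$, then whp every rule transitive on $F$ has a decisive state.*

*Proof.* Transitivity passes to subsets, so we may assume equality in both hypotheses.

i) Consider the $3^{\lfloor n/2\rfloor-2}$ patterns supported in the first $\lfloor n/2\rfloor$ states and having $\sigma_1=1$ and $\sigma_2=-1$. The pairs realizing any one of them form a family with mean $\mu=p^2V=n/4$. By Lemma 1 i), the union of two such families has $\Delta=O(\mu p2^{n/2})=o(1)$. By (J), whp one of these patterns is not realized in $F$.

Modify the standard rule by setting $\varphi=0$ on this pattern and its negative. The new rule agrees with the standard rule on $F$, and it has no decisive state.

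ii) Take $\eta=1/500$, and take $\varepsilon>0$ with $144(20\varepsilon)^{1/5}<1/2$. For each state $s$, split $F$ into $F_1,F_0,F_{-1}$ according to the consequence in $s$. We regard these as independent random subsets of $X^d$.

Whp, for every $s$, all three sets have size $(1+o(1))M$ and every ordered pair of them satisfies Lemma 3. Whp Theorem 1 ii) also holds. Fix such an $F$ and a rule transitive on it. Let $s$ and $\omega$ be given by Theorem 1.

Let $\mathcal B$ be the set of patterns $\tau$ on $S\setminus\{s\}$ with $\varphi(1,\tau)\ne\omega$, and let $\beta$ be its density. Let $Q$ count the pairs in $F_1\times F_{-1}$ whose pattern lies in $\mathcal B$. Lemma 3 i) and Theorem 1 give
$$\beta M^2/2\le Q\le\varepsilon|F|^2\le10\varepsilon M^2,$$
so $\beta\le20\varepsilon$.

Take a pair $(f,g)$ counted by $Q$. For each $h\in F_0$, transitivity forces $\sigma(f,h)\in\mathcal B$ or $\sigma(h,g)\in\mathcal B$. So $f$ or $g$ has at least $M/3$ such partners $h$. Apply Lemma 3 ii) to $\mathcal B$ and to $-\mathcal B$. It shows that each of $F_1$ and $F_{-1}$ contains at most $9M(2\beta^{6/5}+3\eta\beta)$ acts with that many partners. Therefore $Q\le36M^2(2\beta^{6/5}+3\eta\beta)$, and
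$$\beta\le\beta\,(144\beta^{1/5}+216\eta).$$
The factor in parentheses is less than 1, so $\beta=0$. Finally, $\varphi(1_S)=1$ gives $\omega=1$, and $s$ is decisive. ∎

The conclusion of ii) covers all pairs of acts, feasible or not. It also shows that random sets are nearly the most efficient possible. The modification in i) works for any unrealized pattern that has $\sigma_1=1$ and a negative entry. Thus any feasible set that forces a decisive state satisfies $\binom{|F|}2\ge3^{n-1}-2^{n-1}$. Choosing the acts deliberately saves at most a factor $O(\sqrt n)$.

### 4.3 THE LEXICOGRAPHIC HIERARCHY

A decisive state says nothing about acts that tie in that state. The lower levels of the hierarchy require triples of the following kinds.

**Lemma 4** *Let $\lambda=p^3V=C\ln n$, with $C$ a sufficiently large constant. Then whp:*

*i) for each set $J$ of three states, any three elements of $X^J$ are the restrictions of feasible acts that agree outside $J$;*

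*ii) for each pattern $\sigma$ with at least three nonzero entries and each $s$ with $\sigma_s=1$, there are $f,g,h\in F$ such that $\sigma(f,h)=\sigma$, $f_s>g_s>h_s$, and the supports of $\sigma(f,g)$ and $\sigma(g,h)$ are proper subsets of the support of $\sigma$.*

*Proof.* For i), the $V/27$ common extensions give independent trials. So the failure probability is at most $n^327^3e^{-\lambda/27}=o(1)$.

For ii), let the support of $\sigma$ have size $k\ge3$. Choose $k-1$ different ordered partitions of it into $\{s\},A,B$ with $|A|=\lfloor(k-1)/2\rfloor$. Both $A$ and $B$ are nonempty and have size at most $n/2$. For each partition, take all triples satisfying:

- $(f_s,g_s,h_s)=(1,0,-1)$;
- on $A$, $\sigma(f,g)=\sigma$ and $g=h$;
- on $B$, $f=g$ and $\sigma(g,h)=\sigma$;
- elsewhere, $f=g=h$.

Each partition gives $V/3$ triples with the required properties, and different partitions give different triples. Thus $\mu=(k-1)\lambda/3$.

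The consequence in $s$ determines the role of an act in a triple. For one partition, a given act lies in at most $2^n$ triples, and two given acts lie in at most $2^{n/2}$. Since $\sqrt2<3^{1/3}$,
$$\Delta\le3n\mu\,(2^np^2+2^{n/2}p)=o(\mu).$$
By Janson's inequality, no triple is feasible with probability at most $e^{-\mu/2}\le e^{-k\lambda/9}$. The union bound $\sum_{k\ge3}k(2n)^ke^{-k\lambda/9}$ tends to 0. ∎

**Theorem 3** *There is an absolute constant $C$ such that:*

*i) if $N\le\frac16(\ln n)^{1/3}3^{2n/3}$, then whp some rule transitive on $F$ has a strict preference cycle in $X^S$, and so is not lexicographic;*

*ii) if $N\ge C(\ln n)^{1/3}3^{2n/3}$, then whp every rule transitive on $F$ is lexicographic.*

*Proof.* We may again assume equality. Note that $\lambda=p^3V=N^3/V^2$.

i) Choose $\lfloor n/3\rfloor$ disjoint sets $J$ of three states. For each, consider the family of triples of distinct acts that agree outside $J$. Its mean is
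$$\mu=\binom{27}3\frac{\lambda}{27}\le0.51\ln n.$$
In the union of two such families, each triple meets a bounded number of others. So $\Delta=O(\mu p)=o(1)$. By (J), whp there is a set $J$ such that no three feasible acts agree outside $J$.

Compare acts lexicographically on $S\setminus J$, and break ties by majority on $J$. This is a rule. It is transitive on $F$, because each class of acts tied on $S\setminus J$ has at most two feasible members. It has a cycle by Example 2.

ii) Assume the conclusions of Lemma 4, and take a rule transitive on $F$. By Lemma 4 i) and QI, it is transitive on the acts that vanish outside any given three states. In particular, the comparisons $1_s\succsim1_j$ define a weak order on the states. We claim that, for $s\ne j$,
$$1_s\succsim1_j\ \Longrightarrow\ \varphi(1_s+1_j)=\varphi(1_s-1_j)=\varphi(1_s).\tag{8}$$

If $\varphi(1_s)=0$, then $0\sim1_s\succsim1_j\succsim0$, so these acts are all indifferent. By QI we also have $0\sim-1_j$, and (8) follows.

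If $\varphi(1_s)=1$, then QI gives the chains $1_s\succ0\succsim-1_j$ and $1_s\succ0\succsim1_j-1_s$. Their endpoints have patterns $1_s+1_j$ and $1_s-1_j$, and (8) follows again.

We now show that $\varphi(\sigma)=\sigma_s\varphi(1_s)$ whenever $s$ is a maximal state in the support of $\sigma$. We use induction on the size of the support, and by oddness we may take $\sigma_s=1$. Size 1 is trivial, and size 2 is (8). For a larger support, take $f,g,h$ from Lemma 4 ii). By induction, $\varphi(\sigma(f,g))=\varphi(\sigma(g,h))=\varphi(1_s)$. Transitivity on $F$ gives $\varphi(\sigma)=\varphi(1_s)$.

The non-null states are those with $1_s\succ0$, so they lie above the null states. By (8), no two of them are tied. The rule is therefore lexicographic, with the non-null states listed in decreasing order. ∎

When $N$ also satisfies the hypothesis of Theorem 2 ii), Lemma 3 i) shows that whp every pattern is realized in $F$. The rule in Theorem 3 i) then differs from each lexicographic rule on some feasible pair. So the gap between the last two thresholds is visible in the DM's actual choices.

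## 5 CONCLUSIONS

With three consequences, Fargier and Perny's lexicographic theorem survives when transitivity is required on a random fraction of the acts of order $(\ln n)^{1/3}3^{-n/3}$, and this order cannot be lowered. A decisive state is forced by far fewer acts. The approximate trichotomy persists down to the cube root of the number of acts, below which QI leaves almost all feasible acts unconstrained. Their oligarchy theorem has no comparable extension: by Proposition 1, it fails whp whenever $p\to0$.

Two questions remain open here. First, our counts are specific to three consequences, where all patterns are equally likely, and we have not determined the thresholds for longer scales. Second, Theorem 1 ii) allows reversed dictatorship and indifference, since its proof uses only QI and the weak order on $F$. Axioms S3 and A5 exclude both at the second threshold. We do not know whether they do so earlier.
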